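\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\CoOL}{\textsc{CoOL}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wt}{\widetilde{w}}

\title{\textbf{A Short Analysis of Coordinated Online Learning}\\
With No Penalty for Sporadic Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the \CoOL{} algorithm of Hirnschall, Singla, Tschiatschek and Krause, which couples $K$ online learners through occasional, inexact projections onto a convex set. We give a short proof of its regret bound: the idea is to follow one weighted squared distance and to treat every round by the same inequality. The resulting bound holds for every horizon $T$, learning rate, coordination schedule and accuracy. It has a smaller error term than the original one and no penalty for sporadic coordination. It implies the original theorem exactly as stated when $T\ge 9K/4$, and with a corrected additive constant for shorter horizons. A correction is unavoidable: for large $K$, the original statement is false at every $T\le 1.9K$.
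\end{abstract}

\section{Introduction}

Learners that work on related tasks can help each other, but exchanging information costs computation and communication. \citet{hirnschall2017} proposed \CoOL{} to balance the two. Every task has its own gradient-descent learner, and from time to time a coordinator moves the joint parameter vector into a convex set that describes how the tasks are related.

Their main result (Theorem~3 in their paper) bounds the regret for an arbitrary rate and accuracy of coordination. Its proof rewrites the algorithm as mirror descent and splits the regret into four sums, according to whether coordination takes place in the current and the previous round. It then bounds these sums in six steps, using seven lemmas and two propositions. A second argument gives a better constant for exact coordination. In this paper, we replace both arguments by one elementary lemma and one telescoping sum.

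\subsection{Our Approach}

{\bfseries One potential.} We track the squared distance between the learners and the competitor, weighted in the same way as the coordinator's projection. This is the classical method of \citet{zinkevich2003}, with a changing metric as in \citet{mcmahan2010} and \citet{duchi2011}.

{\bfseries One kind of round.} With or without coordination, a round ends with a projection, possibly inexact, onto \emph{some} convex set that contains the competitor. Nothing else about that set matters for the potential. We never need to know how far a projection moves the iterate, which is the question behind the case distinctions in the original proof.

\subsection{Main Contributions}

We prove a regret bound for \CoOL{} under exactly the original assumptions (Theorem~\ref{thm:main}). From it we deduce the original bound (Theorem~\ref{thm:original}) and stronger forms of both of its corollaries. We depart from the original statement in one place: for $T<9K/4$ we change its additive constant. Theorem~\ref{thm:counter} shows that the statement is false without such a change.

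\section{Preliminaries}

We recall the setting of \citet{hirnschall2017}, writing $D$ and $G$ for their $\norm{S_{max}}$ and $\norm{g_{max}}$. Norms without a subscript are Euclidean.

\subsection{The Model and Protocol}

{\bfseries Tasks and learners.} Task $z\in[K]$ comes with a non-empty compact convex set $S_z\subseteq\mathbb{R}^d$ of diameter at most $D$. At time $t$ its learner holds a vector $w^t_z\in S_z$. We collect these vectors in $w^t\in S=S_1\times\dots\times S_K$.

{\bfseries Online protocol.} In round $t$ an adversary selects a task $z^t$ and a convex loss $l^t$. The learner of that task pays $l^t(w^t_{z^t})$ and observes a subgradient $g^t$ of $l^t$ at $w^t_{z^t}$, where $\norm{g^t}\le G$. We let $\tau^t_z$ be the number of rounds $s\le t$ with $z^s=z$, so that $\tau^0_z=0$.

\subsection{Relationship of the Tasks and Objective}

A non-empty closed convex set $S^*\subseteq S$ describes the admissible competitors. The regret against $u\in S^*$ is
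\[
\Reg(T,u)=\sum_{t=1}^T\big(l^t(w^t_{z^t})-l^t(u_{z^t})\big).
\]
Throughout, $u\in S^*$ is arbitrary and $m=\min\{T,K\}$.

\section{Methodology}

\subsection{The \CoOL{} Algorithm}

The algorithm has a learning rate constant $\eta>0$, coordination steps $\xi^t\in\{0,1\}$ and accuracies $\delta^t\ge0$. It starts from any $w^1\in S$ and measures distances at time $t$ by
\[
\norm{x}_t^2=\sum_{z=1}^K\sqrt{\tau^t_z}\,\norm{x_z}^2 .
\]
Round $t$ begins with a gradient step of the active learner:
\begin{equation}\label{eq:step}
\wt^{t+1}_{z}=w^t_{z}-\frac{\eta}{\sqrt{\tau^t_{z}}}\,g^t\quad\text{for }z=z^t,
\qquad
\wt^{t+1}_z=w^t_z\quad\text{for }z\ne z^t.
\end{equation}
If $\xi^t=0$, then each $w^{t+1}_z$ is the Euclidean projection of $\wt^{t+1}_z$ onto $S_z$, which leaves the inactive learners in place. If $\xi^t=1$, then $w^{t+1}$ is any point of $S^*$ with
\begin{equation}\label{eq:coord}
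\norm{w^{t+1}-\wt^{t+1}}_t^2\le\min_{w\in S^*}\norm{w-\wt^{t+1}}_t^2+\delta^t .
\end{equation}

\subsection{Remarks}

Until every task has appeared, $\norm{\cdot}_t$ is only a seminorm, and even an exact projection need not be unique. Our analysis allows every choice permitted by \eqref{eq:coord}. It also applies to each run separately, so tasks, losses, coordination steps and accuracies may all be chosen adaptively.

\section{Theoretical Guarantees}

This section states our results. Their proofs are in the Appendix.

\subsection{Generic Bounds}

\begin{theorem}\label{thm:main}
For all $T\ge1$, $\eta>0$, $(\xi^t)$ and $(\delta^t)$, the \CoOL{} algorithm satisfies
\[
\Reg(T,u)\le\frac{D^2}{2\eta}\sqrt{Tm}
+\eta G^2\Big(\sqrt{Tm}-\frac m2\Big)
+\frac D\eta\sum_{t=1}^T\xi^t\sqrt{\delta^t}\,(tK)^{1/4}.
\]
\end{theorem}

To compare with the original theorem, fix either value of $\xi^0\in\{0,1\}$ and define
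\begin{align}
B(c)={}&\frac{D^2}{2\eta}\sqrt{TK}+2\eta G^2\sqrt{TK}\tag{R1}\label{R1}\\
&+DG\sum_{t=1}^T(1-\xi^{t-1})\,\xi^t\tag{R2}\label{R2}\\
&+\frac1\eta\sum_{t=1}^T\xi^t\Big(\delta^t+\sqrt{2\delta^t}\,(tK)^{1/4}D\Big)\tag{R3}\label{R3}\\
&+\frac{D^2}{2\eta}-c\,\eta G^2.\tag{R4}\label{R4}
\end{align}
Theorem~3 of \citet{hirnschall2017} asserts that $\Reg(T,u)\le B(2K)$.

\begin{theorem}\label{thm:original}
In the setting of Theorem~\ref{thm:main}, $\Reg(T,u)\le B(c)$ for every $c\le\sqrt{TK}+m/2$. In particular, the original bound $B(2K)$ holds whenever $T\ge9K/4$, and $B(3m/2)$ holds for all $T$.
\end{theorem}

Theorem~\ref{thm:main} has no counterpart of \eqref{R2} or of the term linear in $\delta^t$ in \eqref{R3}. It also halves the second term of \eqref{R1}.

\subsection{Sporadic/Approximate Coordination Bounds}

For the randomized schedule proposed by \citet{hirnschall2017} we obtain the following.

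\begin{corollary}\label{cor:random}
Let $\eta=D/(2G)$, $c_\alpha\in[0,\sqrt T]$, $c_\beta\ge0$ and $\beta\in[0,1]$. Suppose that each $\xi^t$ equals $1$ with probability $c_\alpha/\sqrt T$, and that $\delta^t=c_\beta(1-\beta)^2D^2\sqrt{K/t}$. Then
\[
\mathbf{E}[\Reg(T,u)]\le DG\sqrt{TK}\,\Big(\frac32+2c_\alpha\sqrt{c_\beta}\,(1-\beta)\Big).
\]
\end{corollary}

This implies their Corollary~1 for all $T$ and $K$, since the factor in parentheses there is at least $2+2c_\alpha(c_\beta+\sqrt{2c_\beta})(1-\beta)$.

\subsection{Bounds for Specific Settings}

\begin{corollary}\label{cor:exact}
Let $\delta^t=0$ for all $t$, and let $D/(2G)\le\eta\le D/G$. For every coordination schedule,
\[
\Reg(T,u)\le\tfrac32\,DG\sqrt{TK}.
\]
\end{corollary}

The choice $\xi^t\equiv1$ gives both parts of their Corollary~2, and $\xi^t\equiv0$ gives their Theorem~2 on independent learners. All schedules in between have the same guarantee.

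Finally, we show why the constant $c=2K$ cannot be kept at short horizons.

\begin{theorem}\label{thm:counter}
Let $D=G=\eta=1$ and $\xi^t\equiv0$. For all $T\le2K$ there is an instance with $\Reg(T,u)=(T+m)/2$. This exceeds $B(2K)$ if $K\ge2$ and $T\le K$, and also if $K\ge150$ and $T\le1.9K$. For $T=K$ it exceeds $B(c)$ for every $c>(3K+1)/2$.
\end{theorem}

For example, at $T=K=2$ the regret is $2$, while $B(2K)=3/2$. At $T=K$, the largest $c$ allowed in Theorem~\ref{thm:original} is within $1/2$ of the best possible. We do not classify the remaining parameter values with $T<9K/4$ for which $c=2K$ happens to be valid.

The discrepancy comes from Step~4 of the original proof. That step bounds $\sum_{j=1}^n j^{-1/2}$ by $2\sqrt n-2$ for every task, whereas the valid estimate is $2\sqrt n-1$ for $n\ge1$. With the valid estimate the step gives $\eta G^2(2\sqrt{Tm}-m)$, twice the middle term of Theorem~\ref{thm:main}. Thus Theorem~\ref{thm:main} also implies, at every horizon, the bound obtained by repairing that step.

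\section{Related Work}

{\bfseries Online multi-task learning.} The model, the algorithm and the bound $B(2K)$ are due to \citet{hirnschall2017}. The bound is stated again, unchanged, in \citet{hirnschall2018}, and we know of no proof other than these authors'. \citet{cesabianchi2022} analyze a different algorithm, which shares gradient updates and improves on the rate $\sqrt{TK}$ for similar tasks. Our bound, like the original one, is a worst-case bound over $S^*$.

{\bfseries Adaptive gradient methods.} Telescoping squared distances to bound regret goes back to \citet{zinkevich2003}. \citet{streeter2010} apply his argument coordinate by coordinate on boxes. \citet{mcmahan2010} and \citet{duchi2011} allow a growing metric on a general convex set, with exact projections in every round. Our summation is the standard one from this line of work. What we add is the observation that it handles all of \CoOL{} directly.

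{\bfseries Infeasible and inexact projections.} Gradient descent only needs a projection that does not increase the distance to any competitor. This principle is explicit in the infeasible projections of \citet{garber2022}, and it is the reason why \eqref{R2} disappears. Square-root error terms are familiar from inexact proximal methods \citep{schmidt2011}. Closest to our treatment of errors is the work of \citet{schlisselberg2025}, who use approximate first-order optimality to obtain tight bounds for inexact mirror descent with a fixed smooth, strongly convex regularizer. Inequality~\eqref{eq:firstorder} below is a quadratic case of that idea. Their theorem does not cover the changing, degenerate metric or the skipped projections of \CoOL{}, and we prove what we need directly.

\section{Conclusions}

We analyzed \CoOL{} by following a single weighted distance to the competitor. The argument recovers the original regret bound, corrects its constant at short horizons, and tightens its dependence on the rate and accuracy of coordination. In the resulting bound, only the inaccuracy of the projections has a cost.

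\appendix

\section{Outline of the Supplement}

Appendices~\ref{app:lemma} and~\ref{app:main} contain the whole regret analysis and use no result from the cited papers. Appendices~\ref{app:original} and~\ref{app:cor} derive the original bound and the corollaries. Appendix~\ref{app:counter} gives the counterexample.

\section{A Lemma on Approximate Projections}\label{app:lemma}

\begin{lemma}\label{lem:proj}
Let $C$ be convex and $\delta\ge0$. Suppose that $y$ and $p\in C$ satisfy $\norm{p-y}_t^2\le\norm{x-y}_t^2+\delta$ for all $x\in C$. Then, for every $u\in C$,
\[
\norm{y-u}_t^2\ge\norm{p-u}_t^2-2\sqrt\delta\,\norm{p-u}_t .
\]
\end{lemma}

\begin{proof}
Let $\langle\cdot,\cdot\rangle_t$ be the symmetric bilinear form of $\norm{\cdot}_t^2$, and put $r=\norm{p-u}_t$. We may assume $r>\sqrt\delta$, since otherwise the right side is at most $0$. For $\lambda\in(0,1]$, take $x=p-\lambda(p-u)\in C$ in the hypothesis and expand the square. This gives $2\langle p-y,p-u\rangle_t\le\lambda r^2+\delta/\lambda$. Letting $\lambda$ decrease to $\sqrt\delta/r$, we obtain
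\begin{equation}\label{eq:firstorder}
\langle p-y,p-u\rangle_t\le\sqrt\delta\,r .
\end{equation}
Hence $\norm{y-u}_t^2=r^2-2\langle p-y,p-u\rangle_t+\norm{p-y}_t^2\ge r^2-2\sqrt\delta\,r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection*{Preparation}

For $t\ge0$ let
\[
\Phi^t=\norm{w^{t+1}-u}_t^2,\qquad \sigma^t=\sum_{z=1}^K\sqrt{\tau^t_z},
\]
so that $\Phi^0=\sigma^0=0$. Both $u$ and $w^{t+1}$ lie in $S$, and $\sum_z\tau^t_z=t$. The diameter bound and Cauchy--Schwarz therefore give $0\le\Phi^t\le D^2\sigma^t\le D^2\sqrt{tK}$.

\subsection*{Step 1: One round}

Write $z=z^t$. By convexity, and then by expanding the square with \eqref{eq:step},
\begin{equation}\label{eq:round}
\begin{aligned}
2\eta\big(l^t(w^t_z)-l^t(u_z)\big)
&\le2\eta\,g^t\cdot(w^t_z-u_z)\\
&=\norm{w^t-u}_t^2-\norm{\wt^{t+1}-u}_t^2+\frac{\eta^2\norm{g^t}^2}{\sqrt{\tau^t_z}} .
\end{aligned}
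\end{equation}
From time $t-1$ to time $t$ only the weight of task $z$ changes, and it grows by $\sigma^t-\sigma^{t-1}$. Thus
\begin{equation}\label{eq:weight}
\norm{w^t-u}_t^2\le\Phi^{t-1}+D^2(\sigma^t-\sigma^{t-1}).
\end{equation}
Next we apply Lemma~\ref{lem:proj} to $y=\wt^{t+1}$ and $p=w^{t+1}$. If $\xi^t=1$, its hypothesis holds for $(C,\delta)=(S^*,\delta^t)$ by \eqref{eq:coord}. If $\xi^t=0$, it holds for $(C,\delta)=(S,0)$, because $p$ minimizes every summand of $\norm{x-y}_t^2$ over $x\in S$. In both cases $u\in C$, and $\norm{p-u}_t=\sqrt{\Phi^t}\le D(tK)^{1/4}$. Hence
\begin{equation}\label{eq:proj}
\norm{\wt^{t+1}-u}_t^2\ge\Phi^t-2D\,\xi^t\sqrt{\delta^t}\,(tK)^{1/4}.
\end{equation}

\subsection*{Step 2: Combination}

Substitute \eqref{eq:weight} and \eqref{eq:proj} into \eqref{eq:round} and sum over $t$. The potential telescopes to $\Phi^0-\Phi^T\le0$, which leaves
\[
2\eta\,\Reg(T,u)\le D^2\sigma^T+\eta^2G^2\sum_{z=1}^K\sum_{j=1}^{\tau^T_z}\frac1{\sqrt j}
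+2D\sum_{t=1}^T\xi^t\sqrt{\delta^t}\,(tK)^{1/4}.
\]
Let $k\le m$ be the number of tasks that occur. Cauchy--Schwarz gives $\sigma^T\le\sqrt{Tk}\le\sqrt{Tm}$. For $n\ge1$ we have $\sum_{j=1}^nj^{-1/2}\le1+\int_1^nx^{-1/2}\,dx=2\sqrt n-1$, so the double sum is at most
\[
2\sigma^T-k\le2\sqrt{Tk}-k\le2\sqrt{Tm}-m .
\]
The last inequality holds because $x\mapsto2\sqrt{Tx}-x$ increases on $[0,T]$. Dividing by $2\eta$ proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:original}}\label{app:original}

We compare the bound of Theorem~\ref{thm:main} with $B(c)$ term by term. Its first term is at most the first term of \eqref{R1}, and its last term is at most \eqref{R3}. For its middle term, $c\le\sqrt{TK}+m/2$ gives
\[
\sqrt{Tm}-m/2\le2\sqrt{TK}-c .
\]
The unused terms of $B(c)$ are non-negative, so $\Reg(T,u)\le B(c)$. The value $c=3m/2$ is always admissible, since $\sqrt{TK}\ge m$. If $T\ge9K/4$, then $m=K$ and $\sqrt{TK}\ge3K/2$, so $c=2K$ is admissible.\qed

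\section{Proof of Corollaries}\label{app:cor}

Put $s=\eta G/D$. For $s\in[1/2,1]$ we have $1/(2s)+s\le3/2$, so the first two terms in Theorem~\ref{thm:main} add up to at most $\frac32DG\sqrt{TK}$. In Corollary~\ref{cor:exact} the third term vanishes. In Corollary~\ref{cor:random} it equals
\[
2DG\sqrt{c_\beta K}\,(1-\beta)\sum_{t=1}^T\xi^t,
\]
and $\mathbf{E}\big[\sum_t\xi^t\big]=c_\alpha\sqrt T$.\qed

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

\subsection*{Step 1: The instance}

Let $a,b\in\mathbb{R}^2$ be unit vectors with $a\cdot b=1/2$, so that $\norm{a-b}=1$. Let every $S_z$ be the triangle with vertices $0,a,b$. Take $S^*=S$, $u=0$, and $w^1_z=a$ for all $z$.

Present $2m-T$ tasks once each, with loss $w\mapsto a\cdot w$. Each contributes regret $1$. Present $T-m$ further tasks twice each. The first loss of such a task is $w\mapsto(a-b)\cdot w$, which contributes $1/2$ and moves the learner to $b$. The second is $w\mapsto b\cdot w$, which contributes $1$. This uses $m$ tasks and $T$ rounds, and the regret is $(2m-T)+\frac32(T-m)=(T+m)/2$.

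\subsection*{Step 2: Comparison}

Here $B(c)=\frac52\sqrt{TK}+\frac12-c$. Put $\rho=T/K$. For $\rho\le1$,
\[
\Reg(T,u)-B(2K)=K\big(\rho-\tfrac52\sqrt\rho+2\big)-\tfrac12\ge\tfrac12(K-1).
\]
For $1\le\rho\le1.9$,
\[
\Reg(T,u)-B(2K)=\tfrac K2\big(\rho-5\sqrt\rho+5\big)-\tfrac12\ge\tfrac12(0.007K-1).
\]
In each line the function of $\rho$ decreases on the given range, and we bounded it by its value at the right endpoint. The two lower bounds are positive for $K\ge2$ and $K\ge150$, respectively. Finally, for $T=K$ we have $\Reg(T,u)-B(c)=c-(3K+1)/2$.\qed

\end{document}
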